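# A Quasipolynomial Algorithm for Competitive Multi-period Pricing with Fixed Inventories under Demand Diversion

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the computation of open-loop Nash equilibria when $n$ sellers price fixed inventories over $T$ periods, in the model of Perakis and Sood. We assume a diversion condition: in each one-period Bertrand game, equilibrium sales are Lipschitz in costs, and raising one seller's cost neither lowers a rival's sales nor raises total sales. We show that an $\varepsilon$-equilibrium can then be computed from $T(nL)^{O(\log n)}$ one-period equilibria, where $L$ is logarithmic in $1/\varepsilon$ and in the magnitude of the data. Price bounds may bind, and price sensitivities may vary across sellers and periods. For linear substitutes whose diversion ratios sum to less than one, we obtain an exact equilibrium in quasipolynomial time. For logit demand with polynomially bounded utilities, we obtain exponential accuracy in quasipolynomial time. The main step is a quasipolynomial algorithm for the fixed point of any order-preserving $\ell_1$ contraction. Under the conditions of Perakis and Sood alone, which allow complements, computing an exact equilibrium is PPAD-hard.

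## I. Introduction

This paper asks whether the equilibrium of a competitive revenue management market can be computed efficiently. We use the model of Perakis and Sood [1]. Several sellers each hold a fixed stock of a perishable product and commit to a price for every period of a finite horizon.

Consider airlines selling seats on one route. When one raises its fare, some of its customers go to a rival and the rest stay home. The fraction of its lost sales that goes to a given rival is called a *diversion ratio*. Perakis and Sood use such behavior to motivate their assumption that demand is a monotone operator, and they impose a further slope condition to analyze iterated best responses. Diversion implies neither assumption. Both can fail if one airline is the large, price-sensitive carrier early in the season and another takes that role later.

We show that diversion is itself enough for computation. Our results are the following.

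1) Suppose that one-period equilibrium sales are Lipschitz in costs and satisfy the diversion condition (Condition 4.1). Then an $\varepsilon$-equilibrium can be computed from $T(nL)^{O(\log n)}$ one-period equilibria, where $L$ is logarithmic in $1/\varepsilon$ and in the magnitude of the data (Theorem 5.2).

2) For linear substitutes whose diversion ratios sum to less than one, an exact equilibrium can be computed in time $N^{O(\log n)}$, where $N$ is the input length. For logit demand with polynomially bounded utilities, the same time suffices for accuracy $2^{-N}$ (Corollary 5.1).

3) Both results follow from a quasipolynomial algorithm for order-preserving $\ell_1$ contractions, which uses only evaluations of the map (Theorem 5.1).

4) The conditions of [1] cannot take the place of diversion. They allow complements, and under them exact computation is PPAD-hard even for linear demand (Theorem 5.3).

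To our knowledge, this is the first algorithm for such markets, or for order-preserving $\ell_1$ contractions, that attains exponential accuracy in time subexponential in $n$. We do not obtain polynomial time.

The idea is to make the sellers' excess demands *equal* before trying to make them zero. Raising prices moves excess demand among sellers but creates none. A counting argument then shows that the spread of the excess demands can be cut by a constant factor while adjusting at most two thirds of the sellers at a time, which is done recursively. Only the common level remains, and bisection sets it to zero.

Section II reviews related work and Section III gives the model. Section IV states our conditions and verifies them for standard demand functions. Section V contains the algorithm, its analysis and the hardness result. Section VI gives two examples.

## II. Literature Review

Perakis and Sood [1] formulate the equilibrium as a variational inequality and propose iterated best responses. Robust versions appear in [2] and [3]. Gallego and Hu [4] treat time-varying demand, including linear and logit demand. They show that equilibrium prices solve one-period games linked by shadow prices, and we use that decomposition. Games in which sellers react to observed inventories [5], [6] are a different subject.

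The shadow prices solve a system with the gross substitutes property, close to the M-functions of Rheinboldt [7]. Ascending adjustment, as in Kelso and Crawford [8], takes a number of steps that grows as a power of $1/\varepsilon$. Polynomial algorithms for gross substitutes use more structure, such as homogeneity and Walras' law [9] or a convex potential [10]. Our systems need have neither. General algorithms for order-preserving maps take time exponential in the dimension [11].

For contractions in the $\ell_\infty$ norm, Soleymani and Farina [12] recently gave a quasipolynomial algorithm. See [13] and [14] for related advances on stochastic games. Diversion leads to the $\ell_1$ norm, and we know of no reduction from that case to theirs. Haslebacher, Lill, Schnider and Weber [15] find fixed points of $\ell_1$ contractions with polynomially many evaluations, but their algorithm is not time-efficient. Haslebacher [16] reduces the ARRIVAL problem to an $\ell_1$ contraction that is also order-preserving, so our class is of interest outside pricing.

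Several of our tools are classical. Lemma 4.1 is a form of the comparison principle of Crandall and Tartar [17]. Lemma 5.1 uses Chandrasekaran's method of growing an active set [18]. Bounding such a set by conservation of mass is familiar from the divisible sandpile [19]. Making polynomially many recursive calls, each smaller by a constant factor, is in the spirit of Parys [20]. Our contribution is the levelling step of Lemma 5.2 and its combination with bisection.

## III. Model Formulation

There are $n\ge2$ sellers and $T$ periods. We make the following assumptions.

1) Inventory: Seller $i$ starts with $C_i>0$ units and cannot replenish.

2) Prices: Her price $p_i^t$ in period $t$ lies in $[p^t_{\min},p^t_{\max}]$, where $0\le p^t_{\min}<p^t_{\max}$.

3) Demand: Her demand $h_i^t(p^t)$ is a deterministic Lipschitz function of current prices. It is nonnegative whenever $p_i^t=p^t_{\min}$.

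We write $\|\cdot\|$ for the $\ell_1$ norm, $\mathbf 1$ for the vector of ones, $e_j$ for a unit vector and $x^+$ for the positive part. An integer $B\ge2$ bounds the inventories, the prices, the absolute demands and the Lipschitz constant of each $h^t$. Running times will depend on $B$ only through $\log B$.

### A. Best Response Policy

Given her rivals' prices, seller $i$ chooses prices $p_i^t$ within the bounds and sales $d_i^t$ to solve

$$
\max\ \sum_t p_i^td_i^t\qquad\text{subject to}\quad 0\le d_i^t\le h_i^t(p_i^t,p_{-i}^t),\quad \sum_t d_i^t\le C_i. \tag{1}
$$

### B. Market Equilibrium Model

**Definition 3.1:** A profile $(p,d)$ is an *$\varepsilon$-equilibrium* if every seller's policy is feasible in (1) and earns within $\varepsilon$ of the optimum. It is an *equilibrium* if this holds with $\varepsilon=0$.

We also use the *one-period game* of period $t$ at unit costs $c\in[0,p^t_{\max}]^n$. It has no inventory constraints. Seller $i$ maximizes $(p_i-c_i)h_i^t(p)$ over the allowed prices at which her demand is nonnegative. Her optimal profit is nonnegative, because the highest such price either equals $p^t_{\max}$ or has zero demand.

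## IV. Analysis of Equilibrium

Our main condition says that a seller whose cost rises passes business to her rivals, and that they gain no more than she loses.

**Condition 4.1 (Diversion):** For each $t$ there is a selection $p^t(c)$ of one-period equilibria whose sales $q^t(c)=h^t(p^t(c))$ are $B$-Lipschitz in $c$. Raising $c_j$ does not lower $q_i^t$ for any $i\ne j$, and does not raise $\sum_iq_i^t$.

### A. Substitutes Systems

**Definition 4.1:** A map $z:\mathbb R^n\to\mathbb R^n$ is a *substitutes system with leak* $\mu\in(0,1]$ if, for all $x$, $j$ and $s\ge0$, the increment $\Delta=z(x+se_j)-z(x)$ satisfies

$$
\Delta_i\ge0\quad(i\ne j),\qquad \Delta_j\ge-s,\qquad \sum_i\Delta_i\le-\mu s. \tag{2}
$$

We call $z_i(x)$ the *residual* of coordinate $i$.

Equivalently, $x\mapsto x+z(x)$ is order-preserving and contracts the $\ell_1$ norm by the factor $1-\mu$. Hence $z$ has exactly one zero. Since (2) gives $|\Delta_i|\le s$, each $z_i$ is $1$-Lipschitz.

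The following operations preserve (2), with the same leak:

- adding a constant vector to $z$;
- fixing some coordinates and discarding their residuals;
- replacing $z(x)$ by $-z(-x)$.

Also, if (2) holds on a box with projection $\Pi$, then $z(\Pi x)-(x-\Pi x)$ is a substitutes system. We call it the *extension of $z$ from the box*.

**Lemma 4.1:** For a substitutes system and any $x,y$,

$$
\mu\|(x-y)^+\|\le\sum_{i:\,x_i>y_i}\bigl(z_i(y)-z_i(x)\bigr).
$$

Consequently $\mu\|x-y\|\le\|z(x)-z(y)\|$.

*Proof:* Let $S=\{i:x_i>y_i\}$ and let $v$ be the coordinatewise minimum of $x$ and $y$. Passing from $y$ to $v$ lowers only coordinates outside $S$, so it does not raise $\sum_{i\in S}z_i$. Passing from $v$ to $x$ raises only coordinates in $S$, so it lowers that sum by at least $\mu\|x-v\|$. For the second claim, exchange $x$ and $y$ and add. $\square$

### B. Demand Functions with Diversion

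The next condition is stated directly on demand. Part (a) says that the products are substitutes and that a price increase sends some customers out of the market. Part (b) says that a seller's first-order condition can be read as a supply curve.

**Condition 4.2:** In every period the following hold.

(a) Raising $p_j$ by $s$ does not lower $h_i$ for $i\neq j$, and lowers $\sum_ih_i$ by at least $s/B$.

(b) Each seller has a $B$-Lipschitz function $\sigma_i(p_i,c_i)\ge0$, nondecreasing in $p_i$ and nonincreasing in $c_i$, such that $p_i$ is a one-period best response whenever

$$
\bigl(h_i\le\sigma_i\ \text{ or }\ p_i=p_{\max}\bigr)\quad\text{and}\quad\bigl(h_i\ge\sigma_i\ \text{ or }\ p_i=p_{\min}\bigr). \tag{3}
$$

**Proposition 4.1:** Condition 4.2 implies Condition 4.1, with $B^3$ in place of $B$. Moreover, $p^t(c)$ is the projection onto the price box of the zero of a substitutes system with leak $1/(2B^2)$.

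*Proof:* Let $z^c$ be the extension of $(h(p)-\sigma(p,c))/(2B)$ from the price box. It has the stated leak. Let $x(c)$ be its zero and put $p(c)=\Pi x(c)$. Then $h_i-\sigma_i=2B(x_i-p_i)$, so (3) holds and $p(c)$ is an equilibrium.

Lemma 4.1 gives $\|x(c)-x(c')\|\le B^2\|c-c'\|$, so $q$ is $B^3$-Lipschitz. Raising $c_j$ weakly raises $z^c$, so by the same lemma no price falls. Total sales therefore do not rise.

Now take $i\ne j$. If $p_i$ is unchanged, her sales do not fall, by (a). If $p_i$ rises to $p_i'$, then $p_i<p_{\max}$ and $p_i'>p_{\min}$. Her old and new sales then satisfy $q_i\le\sigma_i(p_i,c_i)\le\sigma_i(p_i',c_i)\le q_i'$. $\square$

Two families satisfy Condition 4.2 for suitable $B$. All their parameters may depend on the period.

*Linear and separable concave demand.* Let $h_i=k_i(p_{-i})-f_i(p_i)$ satisfy (a), where $f_i$ is increasing and convex with a Lipschitz derivative. Take $\sigma_i=(p_i-c_i)^+f_i'(p_i)$. On $p_i\ge c_i$, profit is concave with derivative $h_i-\sigma_i$, so (3) implies optimality. If (3) holds with $p_i<c_i$, then $h_i=0$ and no feasible price earns a positive profit. This family includes linear demand

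$$
h_i=a_i-\beta_ip_i+\sum_{j\ne i}\alpha_{ij}p_j,\qquad \alpha_{ij}\ge0,\qquad \sum_{i\ne j}\alpha_{ij}<\beta_j, \tag{4}
$$

whose diversion ratios are $\alpha_{ij}/\beta_j$.

*Logit demand.* Let

$$
h_i=\frac{M e^{a_i-\beta_ip_i}}{1+\sum_je^{a_j-\beta_jp_j}},\qquad M>0,\quad\beta_i>0. \tag{5}
$$

Total demand falls in $p_j$ at the rate $\beta_jh_j(1-\sum_ih_i/M)$, so (a) holds. Take

$$
\sigma_i=M\left(1-\frac1{\max\{1,\beta_i(p_i-c_i)\}}\right).
$$

The derivative of profit is $h_i[1-\beta_i(p_i-c_i)(1-h_i/M)]$. It has the sign of $h_i-\sigma_i$, which decreases in $p_i$. This gives (b).

## V. Computation of Market Equilibrium Prices

### A. The Levelling Algorithm

Fix a substitutes system $z$ in any dimension $n\ge1$, and put $\gamma=n/\mu$. An *evaluation* returns $z(x)$ to a requested accuracy.

The basic operation raises coordinates just enough to bring all residuals down to a threshold $b$. Define $\mathrm{Up}_b(x)$ to be the point $x'$ with

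$$
x'\ge x,\qquad z(x')\le b\mathbf 1,\qquad z_i(x')=b\ \text{ whenever }x_i'>x_i. \tag{6}
$$

Define $\mathrm{Down}_b(x)$ by reversing the inequalities. The coordinates that change are said to be *moved*. The next lemma also holds for Down, by passing to $-z(-x)$.

**Lemma 5.1:** The point $\mathrm{Up}_b(x)$ exists and is unique. Given $\hat x,\hat b$ and $\tau>0$ with $\|\hat x-x\|+|\hat b-b|\le\tau$, it can be computed within distance $13\gamma^2\tau$. The computation uses at most $n+1$ evaluations and finds at most $n$ zeros of substitutes systems to accuracy $\tau$. Each of these systems involves only coordinates that $\mathrm{Up}_b(x)$ moves.

*Proof:* Suppose $x'$ and $x''$ satisfy (6). Where $x_i'>x_i''$ we have $z_i(x')=b\ge z_i(x'')$. Lemma 4.1 gives $x'\le x''$, and uniqueness follows by symmetry.

For a set $A$, let $x^A$ be the point that agrees with $x$ outside $A$ and has residual $b$ on $A$. Start from $A=\emptyset$. While some $i\notin A$ has $z_i(x^A)>b$, add it to $A$. By Lemma 4.1, no coordinate of $x^A$ falls at such a step. Whatever the order of additions, the final point satisfies (6). Call it $x'$.

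Thus $x\le x^A\le x'$ throughout. Every added index $i$ is moved, since $z_i(x^A)>z_i(x')$ and $x^A\le x'$ force $x_i^A<x_i'$.

To run this process from $\hat x,\hat b$, fix the coordinates outside $A$ at $\hat x$ and solve for residual $\hat b$ on $A$, to accuracy $\tau$. Each equation is perturbed by at most $\tau$. By Lemma 4.1 the result is within $\tau+\gamma\tau+\tau\le3\gamma\tau$ of $x^A$. One evaluation then estimates every $z_i(x^A)-b$ within $5\gamma\tau$. Add an index only if its estimate exceeds $5\gamma\tau$. Each addition is then valid for the exact process.

When no index can be added, $z(x^A)\le(b+10\gamma\tau)\mathbf 1$. Lemma 4.1 gives $\|x'-x^A\|\le10\gamma^2\tau$, and the stated accuracy follows. $\square$

Let $m(x)$ be the mean of the residuals at $x$. For $w>0$ define the *levelling step*

$$
\Phi_w(x)=\mathrm{Down}_{m(x)-w}\bigl(\mathrm{Up}_{m(x)+w}(x)\bigr).
$$

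The *spread* at $x$ is $\max_iz_i(x)-\min_iz_i(x)$. The next lemma is what makes recursion possible.

**Lemma 5.2:** Suppose that the spread at $x$ is at most $3w$.

(a) The spread at $\Phi_w(x)$ is at most $2w$, and all residuals there lie between $\min_iz_i(x)$ and $\max_iz_i(x)$.

(b) Each of the two operations in $\Phi_w(x)$ moves at most $2n/3$ coordinates.

*Proof:* Write $m=m(x)$ and $x'=\mathrm{Up}_{m+w}(x)$. A coordinate moved by Up ends with residual $m+w$. The residual of an unmoved coordinate can only rise, and ends at most $m+w$. Nothing moves unless $m+w<\max_iz_i(x)$. The mirror statements hold for Down. Hence neither operation enlarges the range of the residuals, and the final residuals lie in $[m-w,m+w]$. This proves (a).

For (b), measure residuals from $\min_iz_i(x)$ in units of $w$, so that they lie in $[0,3]$.

Suppose Up moves a fraction $f>0$ of the coordinates. Then $m<2$. By (2) the total residual does not rise, and no residual becomes negative. Therefore $f(m+1)\le m$, and $f<2/3$.

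Put $u=\min\{3,m+1\}$. For every $i$,

$$
u\ \ge\ z_i(x')\ \ge\ \min\{z_i(x),u\}\ \ge\ u\,z_i(x)/3 .
$$

So the mean residual at $x'$ is at least $um/3$. Down does not lower the total residual, and it leaves unmoved residuals at most $u$. If it moves a fraction $f$, then $f(m-1)+(1-f)u\ge um/3$. Hence

$$
f\le\frac{u(3-m)}{3(u-m+1)} .
$$

For $m\le2$ the right side is $(m+1)(3-m)/6\le2/3$. For $m\ge2$ it is $(3-m)/(4-m)\le1/2$. $\square$

**Lemma 5.3:** Suppose that the spread at $x$ is at most $3w$. From any point within $\tau$ of $x$, we can compute a point within $(5\gamma)^4\tau$ of $\Phi_w(x)$. This takes $O(n)$ evaluations and at most $2n$ zero computations, each in dimension at most $2n/3$ and to an accuracy no finer than $\tau$.

*Proof:* One evaluation gives $m(x)$ within $2\tau$. Lemma 5.1 gives the result of Up within $39\gamma^2\tau$. It then gives the result of Down within $13\gamma^2\cdot41\gamma^2\tau\le(5\gamma)^4\tau$. Lemma 5.2 bounds the dimensions. $\square$

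Algorithm 1 receives a point $x^0$ within distance $D$ of the zero and halves this bound. The zeros required by Lemma 5.3 are found by repeated calls of the same algorithm in lower dimension.

```
Algorithm 1: HALVE(z, x⁰, D)
  replace z by its extension from the box x⁰ + [−D, D]ⁿ
  ρ ← D/(16γ);   w_k ← 4nD(2/3)^k for k ≥ 0
  K ← least integer with 3w_K ≤ ρ;   τ ← ρ/(5γ)^(4K)
  s₋ ← −3nD;   s₊ ← 3nD
  loop
      s ← (s₋ + s₊)/2;   x ← x⁰ + s·1
      for k = 0, ..., K−1 do
          x ← Φ_{w_k}(x), by Lemma 5.3 with input error (5γ)^(4k)·τ
      end for
      ĝ ← an estimate of m(x) within ρ
      if |ĝ| ≤ 2ρ then RETURN x
      if ĝ > 0 then s₋ ← s else s₊ ← s
  end loop
```

### B. Convergence of the Levelling Algorithm

**Theorem 5.1:** Let $z$ be a substitutes system with a given leak $\mu$ in dimension $n\ge2$, and put $\ell=\log(2n/\mu)$. From a point within distance $D$ of its zero, a point within distance $\varepsilon\le D$ can be computed deterministically with

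$$
(n\ell)^{O(\log n)}\log(2D/\varepsilon)
$$

evaluations. The precision needed and the additional work per evaluation are polynomial in $n$ and in the bit lengths of $\mu$, $D$, $\varepsilon$ and the starting point.

*Proof:* Let $y$ be the zero. It suffices to analyze one call of Algorithm 1.

*The starting segment.* The box contains $y$, so the extension has the same zero. On the box, $|z_i(x)|\le\|x-y\|\le2nD$. Put $x(s)=x^0+s\mathbf 1$ for $|s|\le3nD$. The extension satisfies

$$
z(x(-3nD))\ge0,\qquad z(x(3nD))\le0,\qquad |z_i(x(s))|\le5nD.
$$

In particular, the spread at $x(s)$ is at most $3w_0$.

*Exact levelling.* Since $2w_k=3w_{k+1}$, Lemma 5.2 applies at every step of

$$
X(s)=\Phi_{w_{K-1}}\circ\cdots\circ\Phi_{w_0}(x(s)).
$$

The spread at $X(s)$ is at most $\rho$. Let $g(s)=m(X(s))$. The range of the residuals never grows, so $g(-3nD)\ge0\ge g(3nD)$.

*Computed levelling.* If $n|s'-s|\le\tau$, then $x(s)$ is within $\tau$ of $x(s')$. Applying Lemma 5.3 $K$ times shows that the values $x$ and $\hat g$ computed at $s$ satisfy

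$$
\|x-X(s')\|\le\rho,\qquad|\hat g-g(s')|\le2\rho \tag{7}
$$

for every such $s'\in[-3nD,3nD]$.

*Termination.* By (7) with $s'=s$, the loop maintains $g(s_-)\ge0\ge g(s_+)$. Once $s_+-s_-\le\tau/n$, we may apply (7) to both endpoints. This gives $-2\rho\le\hat g\le2\rho$, so the algorithm returns.

*Accuracy.* On return, $|g(s)|\le4\rho$, so all residuals at $X(s)$ are at most $5\rho$ in absolute value. Lemma 4.1 and (7) give

$$
\|x-y\|\le5\gamma\rho+\rho\le D/2 .
$$

*Cost.* We have $K=O(\ell)$ and $\log(D/\tau)=O(\ell^2)$. The loop therefore runs $O(\ell^2)$ times, and each pass requests $O(n\ell)$ zeros. In each request, the residuals at the known point $\hat x$ differ from the target $\hat b$ by at most $4w_0+\rho\le17nD$. The requested zero is thus within $17n\gamma D$ of that point, and $O(\ell^2)$ halvings find it to accuracy $\tau$.

Let $H(k)$ bound the number of evaluations in a call of dimension at most $k\le n$. All subsystems have leak $\mu$, so

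$$
H(k)\le O(n\ell^5)\,\bigl(1+H(\lfloor2k/3\rfloor)\bigr),\qquad H(0)=0 .
$$

This gives $H(n)=(n\ell)^{O(\log n)}$.

An evaluation of a subsystem needs one evaluation of the original system and $O(\log n)$ projections. The distances and tolerances of a recursive call are within a factor $2^{O(\ell^2)}$ of those of its parent. Hence $O(\ell^2\log n)$ additional bits of accuracy suffice throughout. $\square$

### C. Market Equilibrium Prices

A *one-period solve* returns $p^t(c)$ and $q^t(c)$ to a requested accuracy. Let $L$ be at least $\log(nTB/\varepsilon)$ and at least the bit length of $\varepsilon$, of each inventory and of each price bound.

**Theorem 5.2:** Under Condition 4.1, for $0<\varepsilon\le1$, an $\varepsilon$-equilibrium can be computed with $T(nL)^{O(\log n)}$ one-period solves and bit operations. Each solve needs $\mathrm{poly}(n,L)$ bits. The prices are returned as $p^t(c^t)$ for rational costs $c^t$, and the sales as rational fractions of demand.

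*Proof:* Put $\eta=\varepsilon/(4TB^2)$. For shadow prices $\lambda\in\mathbb R^n$, let $c_i^t$ be the projection of $\lambda_i$ onto $[0,p^t_{\max}]$. Let $\theta_i^t$ be the projection of $1-(\lambda_i-p^t_{\max})/\eta$ onto $[0,1]$. Define

$$
p^t=p^t(c^t),\qquad d_i^t=\theta_i^t\,q_i^t(c^t),\qquad E_i(\lambda)=\sum_td_i^t-C_i-\eta\lambda_i .
$$

The factor $\theta_i^t$ withdraws sales once the shadow price passes the price ceiling.

Consider the effect in period $t$ of raising $\lambda_j$. Below $p^t_{\max}$ we have $\theta_j^t=1$. The rivals' nonnegative gains in $q^t$ are multiplied by factors in $[0,1]$, so no rival's sales fall and total sales do not rise. Above $p^t_{\max}$, only $\theta_j^t$ changes, and it does not rise. In both ranges, $E_j$ falls at a rate of at most $3TB/\eta$.

Thus $\eta E/(3TB)$ is a substitutes system with leak $\eta^2/(3TB)$. Its zero is within $\|E(0)\|/\eta\le2nTB/\eta$ of the origin. By Theorem 5.1 we can find, within the stated cost, a rational $\lambda$ with $|E_i(\lambda)|\le\eta$ for all $i$.

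Fix seller $i$ and put $\nu=\lambda_i^+$. We have $\nu\le B+1$, since otherwise she sells nothing and $E_i<-\eta$. Hence

$$
\sum_td_i^t-C_i\le\eta(B+2),\qquad \nu\Bigl(C_i-\sum_td_i^t\Bigr)\le\eta(B+1). \tag{8}
$$

Let $(\tilde p_i,\tilde d_i)$ be feasible in (1). We claim that in every period

$$
(\tilde p_i^t-\nu)\tilde d_i^t\le(p_i^t-\nu)d_i^t+\eta B. \tag{9}
$$

If $\nu\le p^t_{\max}$, this holds because $p_i^t$ is optimal at cost $\nu$ and earns a nonnegative profit. If $\nu>p^t_{\max}$, the left side is nonpositive. In that case $d_i^t>0$ forces $p_i^t=p^t_{\max}$ and $\nu<p^t_{\max}+\eta$, so the right side is nonnegative.

Summing (9) and using (8) gives

$$
\sum_t\tilde p_i^t\tilde d_i^t\ \le\ \nu C_i+\sum_t(\tilde p_i^t-\nu)\tilde d_i^t\ \le\ \sum_tp_i^td_i^t+\eta(B+1+TB).
$$

Finally, multiply her sales by a rational factor in $[0,1]$ so that they fit her inventory. By (8), an estimate of $\sum_td_i^t$ lets us do so while removing at most $\eta(B+3)$ units. This does not affect her rivals. Her total shortfall is at most

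$$
\eta\bigl(B+1+TB+B(B+3)\bigr)\le4\eta TB^2=\varepsilon.\qquad\square
$$

**Corollary 5.1:** Consider a market with rational data of total bit length $N$.

(a) For linear demand satisfying (4), an exact equilibrium can be computed in time $N^{O(\log n)}$.

(b) For logit demand (5), suppose that $|a_i^t-\beta_i^tp|$ is bounded by a fixed polynomial in $N$ on the allowed prices. Then an $\varepsilon$-equilibrium can be computed in time $(N+\log(1/\varepsilon))^{O(\log n)}$.

*Proof:* In both cases Condition 4.2 holds with $\log B$ polynomial in $N$, and $h$ and $\sigma$ can be evaluated in polynomial time. Proposition 4.1 and Theorem 5.1 implement the one-period solves. Theorem 5.2 then gives (b) and an approximate version of (a).

For exactness, consider the following requirements on $(p,d,\nu)$, for all $i$ and $t$:

- the price bounds, the constraints of (1), and $\nu_i\ge0$;
- relation (3) with $\sigma_i=\beta_i^t(p_i^t-\nu_i)^+$;
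- $d_i^t=h_i^t$ or $\nu_i\ge p^t_{\max}$;
- $d_i^t=0$ or $\nu_i\le p^t_{\max}$;
- $\nu_i=0$ or $\sum_td_i^t=C_i$.

Any solution satisfies (8) and (9) with $\eta=0$, so it is an equilibrium. Each requirement is a choice among a bounded number of systems of weak linear inequalities.

Take a rational approximation, within $\eta$, of the point $(p,d,\lambda^+)$ constructed in Theorem 5.2. It satisfies one alternative of each requirement up to $2^{\mathrm{poly}(N)}\eta$. Select the least violated alternative of each.

If the selected inequalities were infeasible, their smallest possible maximum violation would be the positive value of a linear program of polynomial size. It would then be at least $2^{-\mathrm{poly}(N)}$. Choosing $\log(1/\eta)$ to be a large enough polynomial in $N$ excludes this. Linear programming now gives an exact solution. $\square$

### D. Markets without Diversion

Perakis and Sood impose seven conditions [1, Conditions 4.1–4.4 and 5.1–5.3]. All of them hold for bounded prices and demand $h^t(p)=a^t-p+A^tp$, if each $A^t$ has zero diagonal and spectral norm less than one. They do not restrict the signs in $A^t$.

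**Theorem 5.3:** Fix $\delta\in(0,1)$. Computing an exact equilibrium is PPAD-hard for such markets, with cross-price effects of both signs, even when every $A^t$ has spectral norm at most $\delta$.

*Proof:* By [21], it is PPAD-hard to find $x\in[0,1]^r$ satisfying one given equation per variable, each of the form $x_v=1-x_a$ or $x_v=\min\{1,x_a+x_b\}$ with $a,b\ne v$. Write the equations as

$$
x_v=\min\{1,y_v(x)\},\qquad y_v(x)=b_v+\sum_aw_{va}x_a .
$$

Here $w_{vv}=0$, $|w_{va}|\le2$, and $0\le y_v\le2$ on the cube.

Let $k=\lceil4r/\delta^2\rceil$. For each variable $v$ and each $l\le k$, create a seller $(v,l)$ and a period $(v,l)$. All prices lie in $[10,11]$. Let $10+\xi_{vl}$ be the price of seller $(v,l)$ in her own period, and let $\bar\xi_v$ be the mean of $\xi_{vl}$ over $l$.

At price $p$, seller $(v,l)$ has demand $13-p$ in her own period. In any other period $(a,l')$ she has demand $24-p+w_{va}\xi_{al'}/k$. Her inventory is $13(rk-1)+3-b_v$. Each $A^t$ has at most one nonzero column, and its spectral norm is at most $2\sqrt{r/k}\le\delta$.

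In the other periods she earns $11$ per unit up to the demand at the ceiling, and further sales reduce her revenue. Serving all that demand leaves $3-y$ units, where $y=y_v(\bar\xi)$. In her own period, marginal revenue is $11$ on the first two units and lies in $[7,9]$ on the third.

If $y\le1$, she therefore sells $3-y$ units in her own period at price $10+y$. If $y>1$, she sells her whole stock at price $11$. She then refuses only $y-1\le1$ units in total, so she sells at least one unit in her own period at that price.

Every best response thus has $\xi_{vl}=\min\{1,y_v(\bar\xi)\}$. At an equilibrium, $\bar\xi$ solves the given equations. $\square$

Applied to $x_1=1-x_2$ and $x_2=1-x_1$, this construction gives a continuum of equilibria. Simultaneous best responses started at the price floor alternate between $\xi=0$ and $\xi=\mathbf 1$. So the uniqueness and convergence statements of [1, Theorems 4.3 and 5.1] need further hypotheses. We leave open the complexity of substitutes whose diversion ratios sum to more than one.

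## VI. Numerical Examples

Both examples can be checked by hand. We have not tuned or implemented Algorithm 1.

*Slow best responses.* Take two sellers and one period, with $C_i=1$, prices in $[0,2/\delta]$, and

$$
h_i=2-p_i+(1-\delta)p_{-i},\qquad 0<\delta<1 .
$$

This market satisfies (4) and all the conditions of [1]. The best response is $p_i=1+(1-\delta)p_{-i}$, and the equilibrium price is $1/\delta$. From zero prices, $k$ rounds reach a price of at most $k$. Getting halfway to equilibrium therefore takes at least $1/(2\delta)$ rounds, which is exponential in the input length when $\delta$ is a power of $1/2$. The running time in Corollary 5.1 is polynomial in $\log(1/\delta)$.

*Diversion without monotonicity.* In period 1 let

$$
h_1=10-p_1+9p_2,\qquad h_2=100-10p_2,
$$

and in period 2 exchange the sellers' roles. The diversion ratios are $0$ and $0.9$, so (4) holds. Weight the sellers' demands by any $\omega_1,\omega_2>0$. Monotonicity of the weighted operator $-h$ requires $81\omega_1\le40\omega_2$ in period 1 and $81\omega_2\le40\omega_1$ in period 2. No weights satisfy both. The slope condition of [1] also fails, since a cross-price slope of $9$ exceeds an own-price slope of $1$. Corollary 5.1 still gives an exact equilibrium, for any rational inventories and price bounds in $[0,10]$.

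## References

[1] Perakis, G., and A. Sood. Competitive Multi-period Pricing with Fixed Inventories. MIT.

[2] Perakis, G., and A. Sood. 2006. Competitive Multi-period Pricing for Perishable Products: A Robust Optimization Approach. *Mathematical Programming*, 107.

[3] Adida, E., and G. Perakis. 2010. Dynamic Pricing and Inventory Control: Uncertainty and Competition. *Operations Research*, 58(2).

[4] Gallego, G., and M. Hu. 2014. Dynamic Pricing of Perishable Assets under Competition. *Management Science*, 60(5).

[5] Martínez-de-Albéniz, V., and K. Talluri. 2011. Dynamic Price Competition with Fixed Capacities. *Management Science*, 57(6).

[6] Betancourt, J. M., A. Hortaçsu, A. Öry, and K. R. Williams. 2024. Dynamic Price Competition with Capacity Constraints. NBER Working Paper 32673.

[7] Rheinboldt, W. C. 1970. On M-functions and Their Application to Nonlinear Gauss–Seidel Iterations and to Network Flows. *Journal of Mathematical Analysis and Applications*, 32.

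[8] Kelso, A. S., and V. P. Crawford. 1982. Job Matching, Coalition Formation, and Gross Substitutes. *Econometrica*, 50(6).

[9] Codenotti, B., S. Pemmaraju, and K. Varadarajan. 2005. On the Polynomial Time Computation of Equilibria for Certain Exchange Economies. *SODA*.

[10] Paes Leme, R., and S. C.-W. Wong. 2017. Computing Walrasian Equilibria: Fast Algorithms and Structural Properties. *SODA*.

[11] Etessami, K., C. Papadimitriou, A. Rubinstein, and M. Yannakakis. 2020. Tarski's Theorem, Supermodular Games, and the Complexity of Equilibria. *ITCS*.

[12] Soleymani, A., and G. Farina. 2026. A Quasipolynomial Algorithm for $\ell_\infty$ Contractions. arXiv:2610.30122.

[13] OpenAI. 2026. Turn-Based Stochastic Mean-Payoff Games in Deterministic Quasipolynomial Time. Preprint, github.com/openai/math.

[14] Approximating the Values of Concurrent Stochastic Games in Polynomial Time. 2026. arXiv:2612.28612.

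[15] Haslebacher, S., J. Lill, P. Schnider, and S. Weber. 2025. Query-Efficient Fixpoints of $\ell_p$-Contractions. *FOCS*.

[16] Haslebacher, S. 2025. ARRIVAL: Recursive Framework & $\ell_1$-Contraction. *ICALP*.

[17] Crandall, M. G., and L. Tartar. 1980. Some Relations between Nonexpansive and Order Preserving Mappings. *Proceedings of the AMS*, 78(3).

[18] Chandrasekaran, R. 1970. A Special Case of the Complementary Pivot Problem. *Opsearch*, 7.

[19] Levine, L., and Y. Peres. 2009. Strong Spherical Asymptotics for Rotor-Router Aggregation and the Divisible Sandpile. *Potential Analysis*, 30.

[20] Parys, P. 2019. Parity Games: Zielonka's Algorithm in Quasi-Polynomial Time. *MFCS*.

[21] Filos-Ratsikas, A., Y. Giannakopoulos, A. Hollender, P. Lazos, and D. Poças. 2023. On the Complexity of Equilibrium Computation in First-Price Auctions. *SIAM Journal on Computing*, 52(1).
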